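# User-Oriented Robustness with Lipschitz Returns Takes $\Theta(\epsilon^{-2d/(d+2)})$ Black-Box Calls to Domain Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

User-oriented robust reinforcement learning scores a policy by a rank-weighted average of its expected returns across environments. Its existing guarantees presuppose a subroutine that already optimizes this score. What is usually available is domain randomization, which optimizes an ordinary average. We determine how many calls to such a solver a user's preference costs. Suppose that returns are $L$-Lipschitz in a parameter in $[0,1]^d$, the solver is a black box, its policies can be evaluated, and the output may be a mixture of them. For fixed $d$, the worst-case number of calls needed to lose at most $\epsilon$ beyond the solver's own error is
$$\Theta\big(1+(\tau L/\epsilon)^{2d/(d+2)}\big),$$
where $\tau$ is the total variation distance between the preference and uniform weighting. There are no logarithmic factors, and the constants are the same for all preferences, including max-min. Multiplicative weights and cutting planes give the larger exponents $2$ and $d$. The lower bound covers randomized algorithms and even estimation of the optimal value. For an arbitrary compact metric space of environments, one packing number determines the worst-case answer up to a factor logarithmic in the discretization size and inverse accuracy. Our bounds count solver calls, not running time.

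## 1 Introduction

A reinforcement learning (RL) policy trained in simulation is often deployed under physical parameters that are not known exactly. The usual remedy is *domain randomization (DR)* [2], which draws the parameters at random and maximizes the average return. The cautious alternative maximizes the worst return. You et al. [1] connected the two through the *user-oriented robustness (UOR)* metric. It ranks environments by the policy's return and lets the user choose a weight for each rank.

Their analysis shows how to approximate this metric with $O(\epsilon^{-d})$ representative environments. It then assumes that a subroutine, Policy_Update, finds a near-optimal policy for the approximate metric. That assumption contains the whole optimization problem. We therefore ask: **if we only know how to train for an average, how many training runs does it take to satisfy the user?**

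Two standard methods give upper bounds. Multiplicative weights repeatedly emphasizes the environments in which earlier policies did badly. Cutting planes search the space of training distributions directly. We show that neither bound has the right exponent in any fixed dimension.

| Method | Calls for max-min, Lipschitz returns | Exponent for $d=1,2,3$ |
|---|---|---|
| Multiplicative weights [3, 4] | $O(\epsilon^{-2}\log(1/\epsilon))$ | $2,\ 2,\ 2$ |
| Cutting planes [5] | $O(\epsilon^{-d}\log(1/\epsilon))$ | $1,\ 2,\ 3$ |
| This paper | $\Theta(\epsilon^{-2d/(d+2)})$ | $2/3,\ 1,\ 6/5$ |

The exponent comes from splitting a return function at a scale $\delta$. The coarse part has $\delta^{-d}$ degrees of freedom, which suits cutting planes. The remainder has size $\delta$, so multiplicative weights handles it in about $(\delta/\epsilon)^2$ calls. Running one method inside the other multiplies these costs and gains nothing. We construct a single potential under which they add. Balancing the sum gives $2d/(d+2)$.

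Our results concern black-box reductions that output mixtures of policies.

- **An algorithm.** For $L$-Lipschitz returns on $[0,1]^d$, it serves any preference under any environment distribution with $O_d(1+(\tau L/\epsilon)^{2d/(d+2)})$ calls.
- **A matching lower bound for each preference.** Up to constants depending on $d$, the worst-case cost of a preference is thus determined by the single number $\tau$.
- **General environment spaces.** We characterize the worst-case number of calls on every compact metric space, up to a factor logarithmic in the discretization size and inverse accuracy.
- **A method for combining geometries.** Our potential combines cutting planes and mirror descent additively. Even for $n$ unstructured environments, it lowers the standard $O(n\log n)$ calls at accuracy $n^{-1/2}$ to the optimal $O(n)$.

## 2 Problem Statement

### 2.1 Preliminary

A parameterized Markov decision process (PMDP) has transitions and rewards that depend on a parameter $p$ in a compact metric space $(\mathcal P,\rho)$. The parameter is drawn from a distribution $\mathbb D$ and is hidden from the policy. Let $\Pi$ be any policy class. We write $J(\pi,p)$ for the expected return and assume it is bounded. Subsets of $[0,1]^d$ carry the $\ell_\infty$ metric, and $\Delta_n$ denotes the probability simplex in $\mathbb R^n$.

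A *preference* is a non-increasing density $W$ on $[0,1]$. Put $G(u)=\int_0^uW$. More generally, we allow any concave non-decreasing $G$ with $G(0)=0$ and $G(1)=1$. The UOR metric is
$$\mathcal E(\pi)=b-\int_{-\infty}^{b}G\big(\mathbb D\{p:J(\pi,p)\le y\}\big)\,dy,\tag{1}$$
where $b$ is any upper bound on $J(\pi,\cdot)$. When $W$ exists, this is the integral of the quantile function of the return against $W$, as in [1]. The choice $G(u)=u$ gives the average return. The choice $G=1$ on $(0,1]$ gives the essential infimum, which is the max-min criterion.

An *ensemble* draws one of finitely many policies $\pi_t\in\Pi$, with probabilities $\alpha_t$, at the start of each episode. Its expected return is $\sum_t\alpha_tJ(\pi_t,p)$. Let $\mathcal E^\ast$ be the supremum of $\mathcal E$ over ensembles. It is at least the value of the best single policy.

### 2.2 Reductions to Domain Randomization

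**Definition.** A *DR solver* with error $\epsilon_0\ge0$ receives a distribution $q$ on $\mathcal P$ and returns $\pi\in\Pi$ such that
$$\mathbb E_{p\sim q}J(\pi,p)\ \ge\ \sup_{\pi'\in\Pi}\mathbb E_{p\sim q}J(\pi',p)-\epsilon_0 .$$
A *reduction* knows $\mathcal P$, $\mathbb D$, $G$, the target accuracy and a Lipschitz constant for the returns. It calls the solver adaptively and may evaluate the returned policies in any environment. It has no other access to the PMDP. Its output is an ensemble of returned policies.

Ensembles cannot be avoided in this model. Consider two environments and three policies with returns $(1,0)$, $(0,1)$ and $(0.4,0.4)$. The third is the best single policy for max-min, but an exact solver never returns it.

**Properties.** We define the *strength* of a preference as
$$\tau=\sup_{u\in[0,1]}\big(G(u)-u\big).$$
It equals $\frac12\int_0^1|W-1|$ when $W$ exists. The average has $\tau=0$ and max-min has $\tau=1$. The mean of the worst $\alpha$-fraction has $\tau=1-\alpha$. The family $W(u)=(k+1)(1-u)^k$ proposed in [1] has $\tau=k(k+1)^{-1-1/k}$ for $k>0$.

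## 3 An Optimal Reduction

### 3.1 Algorithm Design

**Blocks.** Choose representatives $p_1,\dots,p_n$ so that every parameter is within $\epsilon/(8L)$ of one of them. Assign each parameter to a nearest representative, and let $m_i$ be the probability of block $i$. The possible training distributions form the polytope
$$Q=\Big\{q\in\Delta_n:\ \sum_{i\in S}q_i\le G\Big(\sum_{i\in S}m_i\Big)\text{ for all }S\subseteq[n]\Big\}.$$
Each of them is within total variation distance $\tau$ of $m$. To exploit this, we use coordinates $z\in\Delta_{2n}$ indexed by $(i,\pm)$ and set
$$q(z)_i=m_i+2\tau(z_{i,+}-z_{i,-}),\qquad Z=\{z\in\Delta_{2n}:q(z)\in Q\}.$$

**Levels.** Level $j$ consists of a labeling $c_j:[n]\to[N_j]$ and a weight $\lambda_j>0$. The labeling merges nearby blocks. Let $z^{(j)}\in\Delta_{2N_j}$ be the image of $z$ under $(i,\pm)\mapsto(c_j(i),\pm)$.

**Energy.** Given $N$ and $\lambda$, put $r=\min\{N,\lceil\lambda\rceil\}$. Split $[N]$ into $r$ nonempty groups of size at most $\lceil N/r\rceil$. For $y\in\Delta_N$, let $By\in\Delta_r$ list the group totals. Let $H(y)$ be the Shannon entropy of $y$ minus that of $By$. For $x\in\mathbb R^r$, define
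$$U_{N,\lambda}(x,y)=r\lambda\|x-By\|_2^2+\frac r2\log\frac{\pi}{r\lambda}-2\lambda H(y).\tag{2}$$
The middle term is the Gaussian normalizing constant. Each level receives its own auxiliary variable $x_j$, and the total energy is
$$U(x,z)=\sum_jU_{2N_j,\lambda_j}\big(x_j,z^{(j)}\big).\tag{3}$$

**Center.** For a nonempty compact convex $V\subseteq Z$, let $F_V(x)=\min_{z\in V}U(x,z)$, and let $z_V(x)$ be the minimizer of least norm. Define
$$\Psi(V)=\int e^{-F_V(x)}dx,\qquad \operatorname{cen}(V)=\frac1{\Psi(V)}\int z_V(x)\,e^{-F_V(x)}dx\ \in V.\tag{4}$$
Integration over $x$ plays the role of a center of gravity. Minimization over $z$ plays the role of an entropic projection.

**Algorithm 1: Hybrid-Center UOR-RL**

1. Set $V\leftarrow Z$.
2. For $t=1,2,\dots$, as long as $V$ is nonempty:
   - Call the solver on $q_t=q(\operatorname{cen}(V))$ and obtain $\pi_t$.
   - Evaluate $\pi_t$ at the representatives and obtain $v_t\in\mathbb R^n$.
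   - Set $V\leftarrow\{z\in V:\langle q(z),v_t\rangle\le\langle q_t,v_t\rangle-\epsilon/2\}$.
3. Output the ensemble whose weights $\alpha$ maximize $\min_{q\in Q}\langle q,\sum_t\alpha_tv_t\rangle$.

The set $V$ contains the distributions that are noticeably harder for every trained policy than that policy's own training distribution. When it becomes empty, the trained policies together handle every distribution relevant to the user.

### 3.2 Algorithm Analysis

We use two assumptions.

**Assumption 1.** For every $\pi\in\Pi$, the function $J(\pi,\cdot)$ is $L$-Lipschitz on $\mathcal P$.

**Assumption 2.** Evaluations satisfy $|v_t(i)-J(\pi_t,p_i)|\le\epsilon/8$.

Assumption 1 is the property behind the block count in [1]. It holds in a discounted PMDP whose rewards are bounded and Lipschitz in $p$ and whose transitions are Lipschitz in $p$ in total variation. Assumption 2 can be met with high probability by averaging rollouts. We assume nothing else about the policy class or about how the solver works. All proofs are in the appendix.

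Our first theorem says that the costs of the levels add. Put
$$\phi(N,\lambda)=\min\{N,\lambda\}\,\log\Big(2+\frac N\lambda+\frac\lambda N\Big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose each $v_t$ is a constant plus $\sum_jg_j\circ c_j$, for some functions $g_j$ with $\|g_j\|_\infty\le b_j$. Suppose also that*
$$64\tau^2\sum_j b_j^2/\lambda_j\le\epsilon^2.\tag{5}$$
*Then Algorithm 1 stops after at most $1+C\sum_j\phi(2N_j,\lambda_j)$ calls, where $C$ is an absolute constant. Its output $\hat\pi$ satisfies*
$$\mathcal E(\hat\pi)\ge\mathcal E^\ast-\epsilon-\epsilon_0.\tag{6}$$

With one level for each dyadic scale, the terms of this sum decay geometrically on both sides of a critical scale. This gives the main upper bound.

**Theorem 2.** *Let $\mathcal P\subseteq[0,1]^d$ and let Assumptions 1 and 2 hold. For every distribution and every preference, the blocks and levels can be chosen so that Algorithm 1 achieves (6) with at most*
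$$C_d\big(1+(\tau L/\epsilon)^{2d/(d+2)}\big)$$
*calls, where $C_d=O(d\,2^d)$.*

Each call is followed by evaluation on $O_d(1+(L/\epsilon)^d)$ blocks, as in one iteration of the distribution-based algorithm of [1]. The next theorem shows that no reduction can use fewer calls, apart from the constant.

**Theorem 3.** *Let $\mathbb D$ be uniform on $[0,1]^d$. Fix any preference and any $L,\epsilon>0$. Suppose a randomized reduction outputs an ensemble of value at least $\mathcal E^\ast-\epsilon$ with probability at least $2/3$, for every instance satisfying Assumption 1 and every exact solver. Then in the worst case it makes at least*
$$c_d\big(1+(\tau L/\epsilon)^{2d/(d+2)}\big)$$
*calls, where $c_d>0$ depends only on $d$. This holds even if evaluations are exact and free. The same bound applies to estimating $\mathcal E^\ast$ within $\epsilon/2$ with probability at least $2/3$.*

In the instances used for the first claim, a single deterministic policy is optimal. The difficulty is finding a training distribution that makes the solver return it. Together, Theorems 2 and 3 show that max-min costs only a constant factor more, for fixed $d$, than the mild preference $k=1$.

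The method extends beyond Euclidean parameters. We call a set *$\delta$-separated* if its pairwise distances exceed $\delta$.

**Theorem 4.** *Let $\mathcal P$ be any compact metric space, let $\tau>0$, and put $\eta=\epsilon/(\tau L)$. Let $n_\ast$ be the largest $N$ for which $\mathcal P$ contains an $\eta\sqrt N$-separated set of $N$ points. Let $n$ be the size of a maximal $\epsilon/(8L)$-separated set.*

1. *Under Assumptions 1 and 2, for every $\mathbb D$, Algorithm 1 with suitable levels achieves (6) in $O\big(n_\ast\log(2+n+\operatorname{diam}(\mathcal P)/\eta)\big)$ calls.*
2. *For some $\mathbb D$, both tasks in Theorem 3 require $\Omega(n_\ast)$ calls.*

*The implied constants are absolute.*

Two further consequences concern unstructured environments and inaccurate distributions.

**Corollary 1.** *Suppose there are $n$ environments, returns lie in $[0,1]$, $\tau>0$, $\epsilon\le1$, and Assumption 2 holds. Then $O(1+\phi(n,\tau^2/\epsilon^2))$ calls achieve (6). For max-min at $\epsilon=n^{-1/2}$, the optimal number is $\Theta(n)$.*

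**Corollary 2.** *Suppose $W\le\Lambda$ and the algorithm of Theorem 2 is run with an estimate $\mathbb D^e$ in place of $\mathbb D$. The bound on calls is unchanged. The loss in (6) increases by at most $2\Lambda L\,\mathcal W_1(\mathbb D,\mathbb D^e)$, where $\mathcal W_1$ is the Wasserstein distance.*

## 4 Related Work

**Robust objectives.** The UOR metric is a spectral risk measure [6] applied to the expected return. EPOpt [7] and static soft-robust RL [8] use special cases. Lobo et al. [8] give a dual representation and note NP-hardness. Benyamine et al. [9] show that few law-invariant criteria admit dynamic programming. These obstacles motivate reductions to a simpler training problem.

**Reductions.** Pairing multiplicative weights with a best-response solver is due to Freund and Schapire [3]. Chen et al. [4] use it to obtain robust mixtures for non-convex objectives. Klein and Young [10] show that its iteration count is optimal for unstructured problems with sufficiently many constraints relative to $1/\epsilon$. Our improvement uses either the geometry of the environments or, in Corollary 1, an accuracy outside that range.

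**Mismatched geometries.** Choosing training distributions is a first-order convex optimization problem. Guzmán [11] asked for the complexity of such problems when the domain and gradients are measured in norms that are not dual. Loginov et al. [12] give recent results in this direction. General bounds from this line of work may yield our exponent up to logarithms in some dimensions. We know of no earlier statement of the rate, or of a bound without logarithms that is uniform over preferences.

**Borrowed ideas.** Our center combines the center-of-gravity method [5] with the projections used in level methods [13]. For a purely quadratic energy, $\Psi$ is the Wills functional, which Mourtada [14] identifies with a Shtarkov integral. Related volume potentials are used in contextual search [15]. The exponent $2d/(d+2)$ also appears in the metric entropy of convex hulls [16]. Discrepancy theory gives the existence of sparse mixtures with a logarithm like that of Corollary 1 [17]. Our lower bound combines a Kashin-type embedding [18] with the hidden-sign argument of oracle complexity [5, 19]. The new step is Lemma 1, which obtains constant progress while requiring strong convexity only for each fixed value of the auxiliary variable.

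## 5 Conclusion

For Lipschitz returns in fixed dimension, we determined up to constants how many black-box DR calls are needed to optimize any UOR metric over ensembles. The preference enters only through its distance from uniform weighting. This gives a guarantee for user-oriented robust RL whose optimization subroutine solves only an average-case problem.

The results are theoretical. Computing the center requires averaging under a log-concave density. This uses no environment interaction, but we have not analyzed its running time. The lower bounds do not restrict methods that inspect the PMDP or modify the solver.

## References

[1] H. You, B. Yu, H. Jin, Z. Yang, J. Sun. User-oriented robust reinforcement learning. AAAI, 2023. arXiv:2202.07301.

[2] J. Tobin et al. Domain randomization for transferring deep neural networks from simulation to the real world. IROS, 2017.

[3] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

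[4] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. NeurIPS, 2017.

[5] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] C. Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 2002.

[7] A. Rajeswaran, S. Ghotra, B. Ravindran, S. Levine. EPOpt: Learning robust neural network policies using model ensembles. ICLR, 2017.

[8] E. Lobo, M. Ghavamzadeh, M. Petrik. Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495.

[9] A. Benyamine, J. Grand-Clément, M. Petrik, M. Jordan, A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. ICML, 2026. arXiv:2602.03381.

[10] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

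[11] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.

[12] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[13] A. Ben-Tal, A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, 2005.

[14] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[15] A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. SODA, 2021.

[16] B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bulletin of the London Mathematical Society*, 1997.

[17] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

[18] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 1977.

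[19] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

[20] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

[21] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proofs of Theorems and Corollaries

### A.1 Theorem 1

We use two classical facts.

- **Prékopa [20].** Marginals of log-concave functions are log-concave.
- **Borell [21].** There is an absolute constant $C_0$ such that every real random variable $Y$ with a log-concave density satisfies $\mathbb EY^2\le C_0(\mathbb E|Y|)^2$.

The proof has four parts.

#### A.1.1 Progress of one cut

Let $Z$ be any compact convex set in a Euclidean space. An *energy of cost $\kappa$* is a continuous, jointly convex function $U:\mathbb R^r\times Z\to\mathbb R$ such that
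$$\int e^{-U(x,z)}dx\ge1\quad\text{for every }z\in Z,\qquad \int\max_{z\in Z}e^{-U(x,z)}dx\le e^\kappa .$$
An affine function $\ell$ on $Z$ has *scale $s$* if $z\mapsto U(x,z)-\ell(z)^2/(2s^2)$ is convex for every fixed $x$. This property is preserved when $s$ is increased or a constant is added to $\ell$.

Define $\Psi$ and $\operatorname{cen}$ by (4). The map $z_V$ is measurable, because it is the pointwise limit, as $a\downarrow0$, of the continuous minimizers of $U(x,z)+a\|z\|_2^2$ over $V$. Every nonempty compact convex $V\subseteq Z$ satisfies
$$1\le\Psi(V)\le e^\kappa.\tag{7}$$

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. If $\ell$ has scale $s$ and*
$$V'=\{z\in V:\ell(z)\le\ell(\operatorname{cen}(V))-2s\}$$
*is nonempty, then $\Psi(V')\le(1-c_0)\Psi(V)$.*

*Proof.* Normalize so that $s=1$ and $\ell(\operatorname{cen}(V))=0$. Draw $x$ with density $e^{-F_V}/\Psi(V)$ and put $X=\ell(z_V(x))$. Then $X$ is bounded and $\mathbb EX=0$.

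For $z\in V$ and $0<a<1$, apply the scale condition at $(1-a)z_V(x)+az$. It gives
$$F_V(x)\le(1-a)F_V(x)+aU(x,z)-\tfrac12a(1-a)(\ell(z)-X)^2 .$$
Rearranging and letting $a\downarrow0$ yields
$$U(x,z)\ge F_V(x)+\tfrac12(\ell(z)-X)^2.\tag{8}$$

We next show that $X>-1$ with constant probability. The variable $X$ need not be log-concave, so we compare it with one that is. Define
$$\widetilde F(x,t)=\min_{z\in V}\Big[U(x,z)+\tfrac12(t-\ell(z))^2\Big].$$
This is a partial minimum of a jointly convex function, so it is convex in $(x,t)$. Using (8) for the lower bound and $z=z_V(x)$ for the upper bound,
$$F_V(x)+\tfrac14(t-X)^2\ \le\ \widetilde F(x,t)\ \le\ F_V(x)+\tfrac12(t-X)^2.\tag{9}$$
By Prékopa's theorem, the function
$$f(t)=\frac1{\sqrt{2\pi}\,\Psi(V)}\int e^{-\widetilde F(x,t)}dx$$
is log-concave. Let $\zeta$ be a standard normal variable independent of $X$. By (9), $f$ is at least the density of $X+\zeta$ and at most $\sqrt2$ times the density of $X+\sqrt2\zeta$. In particular $1\le\int f\le\sqrt2$. Borell's inequality, applied to the normalization of $f$, gives
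$$\mathbb EX^2+1\le\int t^2f\le C_0\Big(\int|t|f\Big)^2\le2C_0\big(\mathbb E|X|+\sqrt2\big)^2 .$$

Let $Y=\max\{X+1,0\}$. Since $\mathbb EX=0$, we have both $\mathbb EY\ge1$ and $\mathbb EY\ge\frac12\mathbb E|X|$. Therefore
$$\mathbb EY^2\le\mathbb EX^2+1\le2C_0(2+\sqrt2)^2(\mathbb EY)^2\le24C_0(\mathbb EY)^2 .$$
Cauchy–Schwarz now gives $\Pr[X>-1]\ge1/(24C_0)$.

Whenever $X>-1$, every $z\in V'$ has $X-\ell(z)>1$. Then (8) gives $F_{V'}(x)\ge F_V(x)+\frac12$. For all other $x$ we still have $F_{V'}(x)\ge F_V(x)$. The lemma follows with $c_0=(1-e^{-1/2})/(24C_0)$. ∎

#### A.1.2 The energy of one level

**Lemma 2.** *The function $U_{N,\lambda}$ is an energy on $\Delta_N$ of cost $O(\phi(N,\lambda))$. If $\|g\|_\infty\le b$ with $b>0$, then $y\mapsto\langle g,y\rangle$ has scale $b/\sqrt\lambda$.*

*Proof.* **Convexity.** By continuity, it suffices to consider $y$ with positive coordinates. Let $\gamma(i)$ be the group containing $i$. For a direction $u$, put
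$$w_i=u_i-y_i\frac{(Bu)_{\gamma(i)}}{(By)_{\gamma(i)}} .$$
The second derivative of $-H$ in direction $u$ is
$$\sum_i\frac{u_i^2}{y_i}-\sum_{a=1}^r\frac{(Bu)_a^2}{(By)_a}=\sum_i\frac{w_i^2}{y_i}\ge\|w\|_1^2 .$$
Thus $U_{N,\lambda}$ is jointly convex. Also $\|u\|_1\le\|w\|_1+\|Bu\|_1$. For fixed $x$, the second derivative of $U_{N,\lambda}$ is therefore at least
$$2r\lambda\|Bu\|_2^2+2\lambda\|w\|_1^2\ \ge\ 2\lambda\big(\|Bu\|_1^2+\|w\|_1^2\big)\ \ge\ \lambda\|u\|_1^2\ \ge\ \frac{\lambda}{b^2}\langle g,u\rangle^2 .$$
This proves the claim about scale.

**Cost.** We have $0\le H\le\log\lceil N/r\rceil$, and $\int e^{-U_{N,\lambda}(x,y)}dx=e^{2\lambda H(y)}\ge1$. Since the coordinates of $By$ are nonnegative and sum to one,
$$\max_ye^{-r\lambda\|x-By\|_2^2}\le e^r\prod_{a=1}^r\max_{t\ge0}e^{-r\lambda(x_a-t)^2-rt}.$$
For $x_a\le1/(2\lambda)$, the last maximum equals $e^{-r\lambda x_a^2}$. For larger $x_a$, it is attained at $t=x_a-1/(2\lambda)$ and is at most $e^{-rt}$. Its integral over $x_a$ is therefore at most $\sqrt{\pi/(r\lambda)}+1/r$. Hence the cost is at most
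$$r+r\log\big(1+\sqrt{\lambda/r}\big)+2\lambda\log\lceil N/r\rceil .$$

There are three cases.

- If $\lambda\ge N$, then $r=N$ and the last term vanishes.
- If $1<\lambda<N$, then $\lambda\le r\le2\lambda$, and the cost is at most $4\lambda+2\lambda\log(1+N/\lambda)$.
- If $\lambda\le1$, then $r=1$ and $By$ is constant. The Gaussian factor then integrates to exactly one, so the cost is at most $2\lambda\log N$.

Each bound is $O(\phi(N,\lambda))$. ∎

#### A.1.3 The number of calls

If $\tau=0$ or there are no levels, then $\langle q(z),v_1\rangle$ is constant on $Z$ and the first cut empties $V$. Assume otherwise.

The integrals over the variables $x_j$ factor, and the maximum of a product of nonnegative functions is at most the product of their maxima. Thus (3) is an energy on $Z$ of cost
$$\kappa=O\Big(\sum_j\phi(2N_j,\lambda_j)\Big).$$

Fix an iteration and let $\ell(z)=\langle q(z),v_t\rangle$. On $Z$, this is a constant plus $\sum_j\ell_j$, where
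$$\ell_j(z)=2\tau\sum_{a=1}^{N_j}g_j(a)\big(z^{(j)}_{a,+}-z^{(j)}_{a,-}\big).$$
By Lemma 2, $\ell_j$ has scale $s_j=2\tau b_j/\sqrt{\lambda_j}$ for the $j$-th summand of (3). By Cauchy–Schwarz, the quadratic form
$$\sum_j\frac{\ell_j^2}{s_j^2}-\frac{(\sum_j\ell_j)^2}{\sum_js_j^2}$$
is nonnegative, and hence convex. So $\ell$ has scale $(\sum_js_j^2)^{1/2}$ for $U$. By (5), this is at most $\epsilon/4$.

Lemma 1 therefore applies to each cut that leaves $V$ nonempty. If the algorithm makes a $T$-th call, then (7) gives $1\le(1-c_0)^{T-1}e^\kappa$. Thus $T\le1+\kappa/c_0$.

#### A.1.4 The quality of the output

For $v\in\mathbb R^n$, let $\hat{\mathcal E}(v)$ be the value of (1) for a return that equals $v_i$ with probability $m_i$. We first verify the standard identity
$$\hat{\mathcal E}(v)=\min_{q\in Q}\langle q,v\rangle.\tag{10}$$
For $q\in Q$ and $b\ge\max_iv_i$,
$$\langle q,v\rangle=b-\int_{-\infty}^bq\{i:v_i\le y\}\,dy\ge\hat{\mathcal E}(v).$$
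Now order the coordinates so that $v_1\le\dots\le v_n$. The weights $q_i=G(m([i]))-G(m([i-1]))$ give equality. By concavity, for any set $S$ and $i\in S$,
$$q_i\le G(m(S\cap[i]))-G(m(S\cap[i-1])).$$
Summing over $i\in S$ shows that $q\in Q$, which proves (10).

Next, every $q\in Q$ equals $q(z)$ for some $z\in Z$. The positive and negative parts of $q-m$ each have mass at most $\tau$. If $\tau>0$, divide them by $2\tau$ and add the missing mass equally to $z_{1,+}$ and $z_{1,-}$. If $\tau=0$, then $Q=\{m\}$ and any $z$ works.

Formula (1) is monotone and commutes with adding constants. It therefore changes by at most $a$ when the return changes uniformly by at most $a$. Write $J_\pi=(J(\pi,p_i))_i$. By Assumption 1, every ensemble satisfies $|\mathcal E(\pi)-\hat{\mathcal E}(J_\pi)|\le\epsilon/8$. Since $q_t\in Q$, the solver guarantee, (10) and Assumption 2 give
$$\langle q_t,v_t\rangle\ge\mathcal E^\ast-\epsilon_0-\epsilon/4 .$$
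At termination, every $z\in Z$ violates some cut. Hence
$$\min_{q\in Q}\max_t\langle q,v_t\rangle\ge\mathcal E^\ast-\epsilon_0-3\epsilon/4 .$$
By the minimax theorem and (10), the left side equals $\hat{\mathcal E}(\sum_t\alpha_tv_t)$ for the output weights. Passing back to exact returns on all of $\mathcal P$ loses at most $\epsilon/4$. This proves (6). ∎

### A.2 Theorem 2

Choose nested maximal $2^{-j}$-separated subsets $\mathcal N_0\subseteq\mathcal N_1\subseteq\cdots$ of $\mathcal P$. Every parameter is within $2^{-j}$ of $\mathcal N_j$. Each closed dyadic cube of side $2^{-j}$ contains at most one point of $\mathcal N_j$, so $|\mathcal N_j|\le2^{jd}$.

Let $K\ge0$ be the least integer with $2^{-K}\le\epsilon/(8L)$. Use $\mathcal N_K$ as the representatives. Let $c_K$ be the identity. Obtain $c_{j-1}$ by composing $c_j$ with a nearest-point map from $\mathcal N_j$ to $\mathcal N_{j-1}$. We use levels $j=1,\dots,K$, adding unused labels so that $N_j=2^{jd}$.

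The map $c_0$ is constant. For an evaluation vector $v$,
$$v=v\circ c_0+\sum_{j=1}^K(v\circ c_j-v\circ c_{j-1}).$$
The $j$-th difference is a function of $c_j$ and is bounded by $L2^{1-j}+\epsilon/4$. Minimality of $K$ gives $\epsilon/8<L2^{1-j}$ for $1\le j\le K$. We may therefore take $b_j=6L2^{-j}$.

Put $R=\tau L/\epsilon$. Let $j_\ast\ge0$ be the least integer with $2^{j_\ast(d+2)}\ge R^2$, and set $M=2^{j_\ast d}$. Then
$$M\le2^d\max\{1,R\}^{2d/(d+2)},\qquad R^24^{-j}\le M4^{j_\ast-j}.$$
Choose
$$\lambda_j=C_1M\,4^{j_\ast-j}\,2^{|j-j_\ast|},\qquad C_1=3\cdot64\cdot36 .$$
Condition (5) holds because $\sum_j2^{-|j-j_\ast|}\le3$.

For $j=j_\ast-i$ with $i\ge0$, we have $N_j=M2^{-id}$ and $\lambda_j=C_1M8^i$. Thus
$$\phi(2N_j,\lambda_j)=O\big(M2^{-id}(1+id)\big).$$
For $j=j_\ast+i$ with $i\ge1$, we have $N_j=M2^{id}$ and $\lambda_j=C_1M2^{-i}$. Thus
$$\phi(2N_j,\lambda_j)=O\big(M2^{-i}(1+id)\big).$$
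The sum over all levels is $O(dM)$, independently of $K$. Theorem 1 completes the proof. ∎

### A.3 Theorem 3

#### A.3.1 Every preference penalizes dispersion

**Lemma 3.** *If $X=J(\pi,p)$ has mean zero under $\mathbb D$, then $\mathcal E(\pi)\le-\frac\tau2\mathbb E|X|$.*

*Proof.* The function $G(u)-u$ is concave, vanishes at both endpoints, and has supremum $\tau$. It is therefore at least $\tau\min\{u,1-u\}$. Let $F$ be the distribution function of $X$ and let $a$ be a median. By (1),
$$-\mathcal E(\pi)=\int\big(G(F)-F\big)\ge\tau\int\min\{F,1-F\}=\tau\,\mathbb E|X-a| .$$
Finally $|a|=|\mathbb E(X-a)|\le\mathbb E|X-a|$, so $\mathbb E|X|\le2\,\mathbb E|X-a|$. ∎

#### A.3.2 Sign patterns that do not cancel

The next fact is standard. We include its proof for completeness.

**Lemma 4.** *There is an absolute constant $C_2\ge1$ such that, whenever $N\ge C_2A$, some $S\in\{\pm1\}^{N\times A}$ satisfies $\|Su\|_1\ge N\|u\|_2/32$ for all $u\in\mathbb R^A$.*

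*Proof.* Choose independent uniform signs and fix a unit vector $u$. Each coordinate of $Su$ has second moment $1$ and fourth moment at most $3$. By Paley–Zygmund, its absolute value is at least $1/2$ with probability at least $3/16$. Hoeffding's inequality then gives $\|Su\|_1\ge N/16$, except with probability $e^{-N/128}$.

For $N\ge A$, the operator norm of $S$ is at most $C_3\sqrt N$ with probability at least $3/4$, where $C_3$ is absolute [22, Theorem 4.4.5]. The unit sphere has a $1/(32C_3)$-net of size at most $(1+64C_3)^A$. For large enough $C_2$, some $S$ satisfies both the norm bound and the lower bound at every net point. Moving from a unit vector to a nearest net point changes $\|Su\|_1$ by at most $N/32$. ∎

#### A.3.3 Hiding the robust policy

Take $2N$ points $p_{i,\pm}$ at pairwise distances at least $\delta$. Define the tent functions
$$\beta_{i,\pm}(p)=\max\{0,\ \delta/2-\rho(p,p_{i,\pm})\}.$$

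**Lemma 5.** *Suppose every tent has integral $\theta/(2N)$ under $\mathbb D$. If $1\le A\le N/C_2$ and $\tau L\theta>64\epsilon\sqrt A$, then both tasks in Theorem 3 require more than $A/8$ calls.*

*Proof.* **The instances.** With $S$ from Lemma 4, set
$$h_a=L\sum_{i=1}^NS_{ia}(\beta_{i,+}-\beta_{i,-}),\qquad a\in[A].$$
At most one tent is positive at any point. If $p$ and $p'$ lie in different tents, the sum of their tent heights is at most $\rho(p,p')$ by the triangle inequality. Each $h_a$ is therefore $L$-Lipschitz.

Draw independent uniform signs $\sigma_1,\dots,\sigma_A$. Instance $I_0$ has a single decision, in which action $a$ earns $\sigma_ah_a(p)$. Instance $I_1$ has one additional *safe* action, which earns zero. In both instances, $\Pi$ consists of the deterministic policies.

Every ensemble has mean return zero under $\mathbb D$, so $\mathcal E^\ast(I_1)=0$. Consider an ensemble with weights $\alpha\in\Delta_A$ that does not use the safe action. Its return satisfies
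$$\mathbb E|J|=\frac{L\theta}{N}\big\|S(\sigma_a\alpha_a)_a\big\|_1\ge\frac{L\theta}{32}\|\alpha\|_2\ge\frac{L\theta}{32\sqrt A}.$$
Lemma 3 gives $\mathcal E^\ast(I_0)\le-\tau L\theta/(64\sqrt A)<-\epsilon$.

**The solver.** Given $q$, put $u_a=\mathbb E_qh_a$. Scan the indices in decreasing order of $|u_a|$, breaking ties by index. Return the first action with $\sigma_au_a\ge0$. This is an exact maximizer in both instances: earlier actions have negative value, and later ones have value at most $|u_a|$. If the scan finds no such action, say that it *fails*, and return any maximizer.

**The information revealed.** Reveal to the reduction every sign inspected by a scan. Conditional on its history, the remaining signs are independent and uniform. Each newly inspected sign stops the scan with probability at least $1/2$. A call therefore reveals at most two new signs in expectation.

A scan can fail only after all $A$ signs have been revealed. With at most $A/8$ calls, Markov's inequality bounds the probability of any failure by $1/4$.

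If no scan fails, the safe action is never returned, and the transcripts in $I_0$ and $I_1$ agree. Averaged over the signs, the reduction thus finds an $\epsilon$-optimal ensemble in $I_1$ with probability at most $1/4$. For value estimation, no answer is correct for both instances. The two success probabilities therefore sum to at most $5/4<4/3$. In either task, some fixed instance violates the required success probability. ∎

#### A.3.4 Application to the cube

Let $R=\tau L/\epsilon$. For an even integer $h$, divide $[0,1]^d$ into $2N=h^d$ equal cubes and use their centers. Then $\delta=1/h$. Each tent is a pyramid over its cube, so $\theta=1/(2h(d+1))$.

Take $A=\lfloor N/C_2\rfloor$. If $A\ge1$, Lemma 5 applies whenever
$$128(d+1)\,h^{1+d/2}<R .$$
When $R$ exceeds a constant depending on $d$, the largest such even $h$ gives $A=\Omega_d(R^{2d/(d+2)})$. For smaller $R$, it suffices that both tasks need at least one call. ∎

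### A.4 Theorem 4

**Upper bound.** Use the given maximal separated set as the representatives. Put $\delta=\eta\sqrt{n_\ast+1}$ and $D=\operatorname{diam}(\mathcal P)$. By the definition of $n_\ast$, a maximal $\delta$-separated subset of the representatives has at most $n_\ast$ points.

Let $c_1$ map each representative to a nearest point of this subset, with $N_1=n_\ast$ labels. Let $c_2$ be the identity. The decomposition $v=v\circ c_1+(v-v\circ c_1)$ meets the requirement of Theorem 1 with
$$b_1=LD+\epsilon/4,\qquad b_2=L\delta+\epsilon/4 .$$
Condition (5) holds for
$$\lambda_1=128(1+D/\eta)^2,\qquad\lambda_2=128\big(1+\sqrt{n_\ast+1}\big)^2 .$$
We have $\lambda_2=O(n_\ast)$ and $n_\ast\le\max\{1,(D/\eta)^2\}$. Therefore
$$\phi(2n_\ast,\lambda_1)+\phi(2n,\lambda_2)=O\big(n_\ast\log(2+n+D/\eta)\big).$$

**Lower bound.** Put $c=\min\{1/(3C_2),\,129^{-2}\}$ and $A=\lfloor cn_\ast\rfloor$. If $A=0$, the bound follows because one call is necessary.

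Otherwise let $N=\lfloor n_\ast/2\rfloor$, so that $N\ge C_2A$. Let $\mathbb D$ be uniform on $2N$ points that are $\eta\sqrt{n_\ast}$-separated. With $\delta=\eta\sqrt{n_\ast}$, we have $\theta=\delta/2$ and
$$\tau L\theta=\tfrac12\epsilon\sqrt{n_\ast}>64\epsilon\sqrt A .$$
Lemma 5 gives $\Omega(n_\ast)$ calls. ∎

### A.5 Corollary 1

Give the environments the discrete metric, so that $L=1$, and use all of them as representatives. Apply Theorem 1 with a single identity level, $b_1=1$ and $\lambda_1=64\tau^2/\epsilon^2$. This gives the upper bound.

For $\tau=1$ and $\epsilon=n^{-1/2}$, that bound is $O(n)$. Here $n_\ast\ge n-1$, so Theorem 4 gives $\Omega(n)$. Its hard instances have returns in $[-1/2,1/2]$, and adding $1/2$ places them in $[0,1]$. ∎

### A.6 Corollary 2

The bound on calls in Theorem 2 does not depend on the distribution. For any ensemble, let $F$ and $F^e$ be the distribution functions of its return under $\mathbb D$ and $\mathbb D^e$. Let $\mathcal E^e$ be the metric under $\mathbb D^e$. Since $G$ is $\Lambda$-Lipschitz and the return is $L$-Lipschitz, (1) gives
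$$|\mathcal E(\pi)-\mathcal E^e(\pi)|\le\Lambda\int|F-F^e|\le\Lambda L\,\mathcal W_1(\mathbb D,\mathbb D^e).$$
Apply this once to the output and once to the benchmark in (6). ∎
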